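# Layer Merging and Width-Uniform Depth Limits of the Loss Landscape in Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In residual networks with branches scaled by $L^{-1/2}$, the limits of width $n$ and depth $L$ are known to commute for particular quantities, such as the covariance at initialization and the output of a linear network after a fixed number of gradient steps. We prove a result about all trained weights at once. Consider a nonlinear residual network with a smooth activation and any stable branch scaling, and a ball around the initialization large enough for feature learning. With overwhelming probability, every network in this ball is within $\varepsilon$, on every bounded input, of a network of depth $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ obtained by adding up consecutive weight matrices. The bound is independent of width and depth, and is optimal for this operation up to logarithms. Hence the entire loss landscape has a depth limit that is uniform in the width and in the data. Under $L^{-1/2}$ scaling, every bounded Lipschitz functional of the landscape, including the global minimum of the regularized loss, is within $\tilde O(n^{-1/2}+L^{-1/2})$ of a quantity that does not depend on depth. For all these neural functions, weak commutativity implies commutativity. The proof uses chaining over recursively constructed nets of predictable processes.

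## 1. Introduction

A theory of large neural networks is most useful when its predictions do not depend on the ratio of depth to width. Hayou [1] formalized this property as *commutativity* of a neural function. Extending [2], he proved it for the covariance kernel of residual networks (ResNets) at initialization, for general sequences of scaling factors. That paper leaves two questions open: which other neural functions commute, and what happens once the weights are trained?

Later work on the second question fixes an optimizer and follows it for a bounded number of steps [5–9]. This does not describe the end of training, or the best loss that an architecture can attain. To reach such quantities, we study the map from inputs and weights to features, uniformly over a ball of weights. The weights may then be chosen by any procedure, with full knowledge of the initialization.

Our main result, Theorem 1, shows that consecutive layers can be merged with small error throughout this ball, at every width. Theorem 2 deduces a width-uniform depth limit for every Lipschitz functional of the landscape. For this class, commutativity follows from the existence of the ordinary infinite-width limit at fixed depth.

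| Paper | Block scaling | Activation | Weights | Neural functions |
|---|---|---|---|---|
| [2] | $L^{-1/2}$ | ReLU | Initialization | Covariance, distribution |
| [1] | General | ReLU | Initialization | Covariance |
| [5] | $L^{-1/2}$ | Linear | Fixed number of steps | Output |
| [8] | $L^{-1}$ | Smooth | Fixed number of steps | Output, features |
| This work | General | Smooth | All weights in a ball | Lipschitz functionals of the landscape |

Short proofs follow the statements. The others are in Appendices A–D.

## 2. Related Work

- *Depth scaling.* The stabilizing effect of square-summable branch factors was studied in [3, 10, 11]. The corresponding feature-learning parametrization, Depth-$\mu$P, is due to [4, 12].

- *Commutativity during training.* The closest work is that of Zhang and Hayou [5] on linear networks, recalled in Section 4. Yao, Wu and Gao [6] study the large-depth behaviour of nonlinear Depth-$\mu$P dynamics under nondegeneracy assumptions. Joint limits for two-layer blocks with $L^{-1}$ scaling are obtained in [7–9]. In that regime the limit is an ODE and the initial weights leave no Brownian term.

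- *Pathwise stability.* Bayer, Friz and Tapia [13] bound the sensitivity of ResNets using discrete rough paths. Their constants are exponential in norms of the weight path that, for our initialization, grow with the width. The estimates of [10] concern finitely many inputs and weights near the initialization.

- *Layer merging and chaining.* Removing or merging layers of trained models is a known empirical technique [14, 15]. Chaining over predictable processes comes from sequential complexity theory [16]. Using chaining to pass from fixed perturbations of a stochastic equation to arbitrary ones goes back to Davie [17]. We also use truncated variation [18].

## 3. Setup and Definitions: Landscapes and Layer Merging

**Notation.** For $x,y\in\mathbb R^n$ we use the normalized quantities $\langle x,y\rangle=n^{-1}\sum_i x^iy^i$ and $\|x\|=\langle x,x\rangle^{1/2}$. The Euclidean norm is $\|x\|_2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Scalar functions act coordinatewise, and $\odot$ is the coordinatewise product.

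We consider the network
$$
Y_0=y,\qquad Y_l=Y_{l-1}+\alpha_l\,(W_l+\Delta_l)\,\phi(Y_{l-1}),\qquad l\in[L]. \tag{1}
$$
Here $W_l\in\mathbb R^{n\times n}$ is the initialization and $\Delta_l$ is the change made by training. The vector $y\in\mathbb R^n$ is the embedded input, so the input dimension and the input layer are arbitrary. We take $\alpha_l=\alpha_{l,L}>0$, since layers with $\alpha_l=0$ can be deleted. Put $h_l=\alpha_l^2$ and $t_l=h_1+\dots+h_l$. For a constant $K\ge1$, we assume:

- **(A1)** $\sum_l\alpha_l^2\le K$. This is stability in the sense of [1, 3].
- **(A2)** $|\phi(0)|\le K$, and $\phi$ and $\phi'$ are $K$-Lipschitz.
- **(A3)** The $W_l$ are independent, and $\mathbb E\exp(u^\top W_lv)\le\exp\big(K\|u\|_2^2\|v\|_2^2/(2n)\big)$ for all $u,v\in\mathbb R^n$.

Assumption (A2) covers GELU, SiLU, softplus and tanh. Assumption (A3) covers iid centered sub-Gaussian entries of variance $1/n$, and Haar orthogonal matrices. *Gaussian initialization* means iid $\mathcal N(0,1/n)$ entries.

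**Definition 1 (Feature-Learning Ball).** $\mathcal B_R=\{\Delta:\sum_{l}\|\Delta_l\|^2\le R^2\}$.

Features move by order one inside this ball: $\Delta_l=\alpha_l I$ adds the drift $\phi(Y)\,dt$. For a loss $\mathcal L\ge0$, the following procedures stay in such a ball.

1. Gradient flow satisfies $\sum_l\|\Delta_l(t)\|_F^2\le t\,\mathcal L(0)$, by the energy identity and Cauchy–Schwarz. With readout $\langle v,Y_L\rangle$, this is the Depth-$\mu$P time scale.
2. Updates of operator norm at most $\eta_k\alpha_l$ stay in $\mathcal B_R$ with $R=\sqrt K\sum_k\eta_k$, whatever their number and rank.
3. Any method that does not increase $\mathcal L+\lambda\sum_l\|\Delta_l\|_F^2$ stays in $\mathcal B_R$ for all time, with $R^2=\mathcal L(0)/\lambda$.

**Definition 2 (Layer Merging).** Let $\mathcal P$ be a deterministic partition of $[L]$ into groups $I_k=\{l_{k-1}+1,\dots,l_k\}$, $k\in[\bar L]$. The merged network $Y^{\mathcal P}$ is the network (1) with one layer for each group $I$, given by
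$$
\alpha_I^2=\sum_{l\in I}\alpha_l^2,\qquad \alpha_IW_I=\sum_{l\in I}\alpha_lW_l,\qquad \alpha_I\Delta_I=\sum_{l\in I}\alpha_l\Delta_l .
$$
The *defect* of $\mathcal P$ is
$$
\mathfrak d(\mathcal P)=\sum_{I\in\mathcal P}\ \sum_{j,l\in I,\ j<l}\alpha_j^2\alpha_l^2 .
$$

Merging preserves the width, (A1)–(A3), Gaussian initialization, and membership in $\mathcal B_R$. It amounts to freezing the argument of $\phi$ within each group. Indeed, set $\pi(l)=l_{k-1}$ for $l\in I_k$, and
$$
\hat Y_0=y,\qquad \hat Y_l=\hat Y_{l-1}+\alpha_l(W_l+\Delta_l)\phi(\hat Y_{\pi(l)}). \tag{2}
$$
Then $\hat Y_{l_k}=Y^{\mathcal P}_k$. With $\tau_l=t_{l-1}-t_{\pi(l)}$, we have $\mathfrak d(\mathcal P)=\sum_lh_l\tau_l$.

To compare different depths we need a common parameter space. Let $\mathcal U_R$ be the set of measurable $u:[0,K]\to\mathbb R^{n\times n}$ with $\int\|u\|^2\le R^2$, and let $\Delta_l(u)=\alpha_l^{-1}\int_{t_{l-1}}^{t_l}u$. At every depth, this maps $\mathcal U_R$ onto $\mathcal B_R$. The *landscape* of the network is the map
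$$
\Phi_{n,L}(y,u)=Y_L\big(y,\Delta(u)\big),\qquad \|y\|\le R,\quad u\in\mathcal U_R .
$$

**Definition 3 (Landscape Function).** A landscape function is a neural function of the form $T(n,L)=\Psi_n(\xi_n;\Phi_{n,L})\in[-1,1]$, where $\Psi_n$ is measurable and $1$-Lipschitz in its second argument for the supremum norm. The auxiliary variable $\xi_n$ is independent of the hidden weights. It may contain the data and the outer layers.

The main example is the global optimum of regularized training,
$$
T(n,L)=\inf_{\Delta}\Big\{\int\ell\big(Y_L(y,\Delta),z\big)\,d\mathcal D_n(y,z)+\lambda\sum_l\|\Delta_l\|_F^2\Big\}. \tag{3}
$$
Here $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in its first argument, and $\mathcal D_n$ is any data distribution with $\|y\|\le R$. If $R\ge\lambda^{-1/2}$, only weights in $\mathcal B_R$ matter. Also $\sum_l\|\Delta_l(u)\|_F^2\le\int\|u\|_F^2$, with equality for the step function equal to $\Delta_l/\alpha_l$ on $[t_{l-1},t_l)$ and zero elsewhere. Thus (3) is a landscape function. Further infima, suprema and averages preserve the Lipschitz property, so optimal adversarial risks and Rademacher complexities of the loss class are also covered.

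**Definition 4 (Commutativity [1]).** $T$ *commutes* if $T(n,L)$ converges in $L_2$ as $\min\{n,L\}\to\infty$. It *commutes weakly* if the two iterated limits exist in $L_2$ and agree.

## 4. Overview of Existing Results

We recall two results for comparison. Our proofs use neither. Both assume Gaussian initialization and $\alpha_l=L^{-1/2}$.

**Proposition 1 (Hayou [1]).** *For ReLU and $\Delta=0$, the covariance $\langle Y_L(a),Y_L(b)\rangle$ of two fixed inputs $a,b$ is within $C(n^{-1/2}+L^{-1})$ of a deterministic limit in $L_2$.*

**Proposition 2 (Zhang and Hayou [5]).** *For $\phi(x)=x$, the output after a fixed number of steps of clipped gradient descent is within $C(n^{-1/2}+L^{-1/2})$ of a deterministic limit in $L_2$.*

Proposition 1 relies on the independence of each weight matrix from the vector it multiplies, which training destroys. Proposition 2 overcomes this through a width-uniform $O(L^{-1/2})$ discretization bound for the matrix product $\prod_l(I+\alpha_lW_l)$ in operator norm. That bound is the linear precursor of Theorem 1. In a nonlinear network, the corresponding product contains the factors $\operatorname{diag}\phi'(Y_{l-1})$. These depend on the trained weights, and through them on all layers, so there is no single matrix product to estimate.

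## 5. Main Results: Depth Limits for All Trained Weights

Our bounds involve the continuous increasing function
$$
\omega(x)=\sqrt x\,\log^2(e^4+1/x),\qquad\omega(0)=0 .
$$

### 5.1 Layer Merging

**Theorem 1 (Uniform Layer Merging).** *For $K,R,s\ge1$ there is a constant $C=C(K,R,s)$ with the following property. Under (A1)–(A3), for every $n$, $L$ and $\mathcal P$, with probability at least $1-e^{-sn}$,*
$$
\sup_{\|y\|\le R}\ \sup_{\Delta\in\mathcal B_R}\ \max_{k\le\bar L}\ \big\|Y_{l_k}(y,\Delta)-Y_k^{\mathcal P}(y,\Delta)\big\|\le C\,\omega\big(\mathfrak d(\mathcal P)\big).
$$

The proof is in Appendix C. No relation between $n$ and $L$ is needed. Up to the logarithm, the bound cannot be improved for any scaling or partition, even for a single input at initialization.

**Proposition 3 (Sharpness).** *Take Gaussian initialization, $\phi(x)=x$, $\Delta=0$ and $\|y\|=1$. For fixed $\alpha$ and $\mathcal P$, as $n\to\infty$, $\|Y_L-Y^{\mathcal P}_{\bar L}\|^2$ converges in probability to a constant that is at least $\mathfrak d(\mathcal P)$.*

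*Proof.* The increments $\alpha_lW_l(Y_{l-1}-\hat Y_{\pi(l)})$ of $Y-\hat Y$ are orthogonal in $L_2$. The process $Y$ is a martingale with $\mathbb E\|Y_j\|^2\ge1$, and $\hat Y_{\pi(l)}$ is known at time $\pi(l)$. Hence
$$
\mathbb E\|Y_L-\hat Y_L\|^2=\sum_lh_l\,\mathbb E\|Y_{l-1}-\hat Y_{\pi(l)}\|^2\ge\sum_lh_l\,\mathbb E\|Y_{l-1}-Y_{\pi(l)}\|^2\ge\sum_lh_l\tau_l .
$$
The expected Gram matrix of the vectors $Y_l,\hat Y_l$ obeys a linear recursion that does not involve $n$. The law of large numbers, applied conditionally at each layer, shows that the Gram matrix converges to this expectation. ∎

**Corollary 1 (Depth Saturation).** *For $\varepsilon\in(0,1/2)$ there is a deterministic partition with at most $C\varepsilon^{-2}\log^4(1/\varepsilon)$ groups for which the bound in Theorem 1 is at most $\varepsilon$.*

*Proof.* Fix $h>0$. Group the layers whose intervals $[t_{l-1},t_l]$ lie in the same cell $[jh,(j+1)h]$, and leave the other layers as singletons. This gives at most $2K/h+1$ groups, and $\mathfrak d\le Kh$. Take $h=c\,\varepsilon^2/\log^4(1/\varepsilon)$ with $c$ small. ∎

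The proof of Theorem 1 also gives the following estimate, which we need for concentration.

**Proposition 4 (Stability on the Ball).** *Under (A1)–(A3), with probability at least $1-e^{-sn}$, for all $\|y\|,\|y'\|\le R$, all $\Delta,\Delta'\in\mathcal B_R$ and all $k$, we have $\|Y_k(y,\Delta)\|\le C$ and*
$$
\|Y_k(y,\Delta)-Y_k(y',\Delta')\|\le C\Big(\|y-y'\|+\sum_l\alpha_l\|\Delta_l-\Delta_l'\|\Big),
$$
*where $C=C(K,R,s)$.*

### 5.2 Landscape Functions under General Scaling

Let $(\alpha_{l,L})$ satisfy (A1) for all $L$, and let $\Pi_L=\{t_0,\dots,t_L\}$. We call the sequence *convergent* if $\Pi_L$ tends to a compact set $\Pi$ in Hausdorff distance, and we write $\rho_L=d_H(\Pi_L,\Pi)$. By compactness, every stable sequence is convergent along a subsequence of depths.

This condition contains both classes in [1]. For quasi-convergent series, $\Pi$ is the closure of the partial sums of the limiting series. For normalized sequences with $\max_l\alpha_{l,L}\to0$, we have $\Pi=[0,1]$ and $\rho_L\le\max_l\alpha_{l,L}^2$.

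**Theorem 2 (Width-Uniform Depth Limit).** *Assume (A2) and let $\alpha$ be stable and convergent. For every landscape function $T$ there are functions $T_n^\infty$ of $\xi_n$ alone such that the following hold.*

*(i) Under Gaussian initialization, for all $n$ and $L$,*
$$
\big\|T(n,L)-T_n^\infty\big\|_{L_2}\le C\big(n^{-1/2}+\omega(\rho_L)\big),\qquad C=C(K,R).
$$

*(ii) Suppose that $\max_l\alpha_{l,L}\to0$, and that the entries of the matrices $\sqrt n\,W_l$ are iid with a fixed centered sub-Gaussian law of variance one. Then $\|T(n,L)-T_n^\infty\|_{L_2}\to0$ as $\min\{n,L\}\to\infty$, with the same $T_n^\infty$.*

The proof is in Appendix D. For $\alpha_l=L^{-1/2}$, the rate in (i) is $n^{-1/2}+L^{-1/2}\log^2(2L)$. The constant does not depend on the data.

**Corollary 2 (Commutativity Criterion).** *In the setting of Theorem 2(i), the following are equivalent:*

1. *$T$ commutes.*
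2. *$T(n,L_n)$ converges in $L_2$ for one sequence $L_n\to\infty$.*
3. *$T_n^\infty$ converges in $L_2$.*

*They hold whenever $\lim_nT(n,L)$ exists in $L_2$ for infinitely many $L$. In particular, weak commutativity implies commutativity.*

*Proof.* The equivalences follow from Theorem 2(i) and the triangle inequality. If $T(n,L)$ converges as $n\to\infty$, then $\limsup_{n,n'\to\infty}\|T_n^\infty-T_{n'}^\infty\|_{L_2}\le2C\omega(\rho_L)$. Letting $L\to\infty$ shows that $T_n^\infty$ is Cauchy. ∎

Some hypothesis on the width limit is necessary, because Definition 3 lets the task vary arbitrarily with $n$. If $\xi_n$ is deterministic, then $T_n^\infty$ is a bounded sequence of numbers. Every sequence of widths then has a subsequence along which $T$ commutes.

## 6. Practical Implications

1. *Compression.* One partition, chosen before training, compresses every checkpoint in $\mathcal B_R$. It requires neither data nor retraining.
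2. *Transfer across depth at finite width.* The best regularized loss at a moderate depth predicts its value at all larger depths. This holds when the sample size and input dimension exceed the width.
3. *Limits on the value of depth.* At accuracy $\varepsilon$, the ball contains no function that needs more than $\tilde O(\varepsilon^{-2})$ layers. For the required depth to grow at fixed accuracy, the distance from initialization must grow too.

## 7. Outline of Proof Techniques

A layer-by-layer Gronwall bound costs $\exp(C\sum_l\alpha_l)$, which is $e^{C\sqrt L}$ for uniform scaling. We therefore need cancellation in sums $\sum_l\alpha_lW_lF_l$ whose integrand $F$ may depend on all the weights.

For one predictable integrand, these sums concentrate at speed $n$. Chaining extends this to any family that can be approximated within $\varepsilon$ by about $\exp(n\varepsilon^{-2}/\log^3(1/\varepsilon))$ predictable integrands. Deterministic nets are too large, since paths of Brownian regularity in $\mathbb R^n$ have entropy of order $n\varepsilon^{-2}$.

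We use the network equation to build smaller, random nets. Suppose the integrand is known to accuracy $\sqrt\varepsilon$. Then the feature path is known up to a uniform error $\varepsilon$ and a path of bounded variation. The latter can be encoded with $O(n\varepsilon^{-1}\log(1/\varepsilon))$ bits, which determines the integrand to accuracy $O(\varepsilon)$. This defines the nets recursively over scales. Induction over layers shows that they cover every solution.

The encoding is accurate in *each neuron separately*, outside a small set of layers. This lets us approximate products $\phi'(Y)\odot Z$ even when $Z$ is concentrated on a few neurons.

## 8. Conclusion and Limitations

For stable ResNets with smooth activations, the landscape on the feature-learning ball converges with depth, uniformly in the width. Commutativity of any of its bounded Lipschitz functionals then follows from a width limit at fixed depth.

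We do not prove that this fixed-depth width limit exists for optimization values such as (3). We also do not compare optimizer trajectories at two depths, since closeness of landscapes does not imply closeness of gradients. The proof needs $\phi'$ to be Lipschitz, which excludes ReLU, and it treats one weight matrix per block. We have not optimized the logarithms or the dependence on $R$.

---

## Appendix A. Estimates for Predictable Integrands

### A.1 Conventions

Replacing $(\alpha,\phi,W,\Delta)$ by $(\alpha/\sqrt K,\ \phi/K,\ K^{3/2}W,\ K^{3/2}\Delta)$ leaves (1) and (2) unchanged and does not increase $\mathfrak d$. After enlarging $R$ and the constant in (A3), we may therefore assume in Appendices A–C that
$$
\textstyle\sum_lh_l\le1,\qquad|\phi(0)|\le1,\qquad\phi\text{ and }\phi'\text{ are 1-Lipschitz}.
$$
Constants $C,c>0$ depend only on $K,R,s$, and in Proposition 5 also on $Q$. We freely intersect a bounded number of events of probability $1-e^{-sn}$, which only requires increasing $s$.

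Write $A_l=\alpha_lW_l$ and $\varepsilon_j=2^{-j}$. A *path* is a sequence $(X_0,\dots,X_L)$ in $\mathbb R^n$, and an *integrand* is a sequence $(F_1,\dots,F_L)$. A path is *adapted* if each $X_l$ is a function of $W_1,\dots,W_l$. An integrand is *predictable* if each $F_l$ is a function of $W_1,\dots,W_{l-1}$. For arbitrary $F$ and $X$, set
$$
\mathcal I(F)_k=\sum_{l\le k}A_lF_l,\qquad \|F\|_{h,k}^2=\sum_{l\le k}h_l\|F_l\|^2,\qquad \|X\|_{*,k}^2=\frac1n\sum_i\max_{l\le k}|X_l^i|^2,
$$
$$
\operatorname{var}_k(X)=\frac1n\sum_i\Big(|X_0^i|+\sum_{l=1}^k|X_l^i-X_{l-1}^i|\Big),\qquad \operatorname{len}_k(X)=\|X_0\|+\sum_{l=1}^k\|X_l-X_{l-1}\| .
$$
We omit $k$ when $k=L$. Both $\operatorname{var}_k$ and $\|\cdot\|_{*,k}$ are bounded by $\operatorname{len}_k$. The truncated variation is
$$
V_{\varepsilon,k}(X)=\min\big\{\operatorname{var}_k(U):\ |X_l^i-U_l^i|\le\varepsilon\text{ for all }i\text{ and all }l\le k\big\}.
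$$
It satisfies $V_{\varepsilon+\varepsilon',k}(X+X')\le V_{\varepsilon,k}(X)+V_{\varepsilon',k}(X')$, and likewise for convergent series.

Suppose that $w,F$ are predictable and $\sum_lh_l\|w_l\|^2\|F_l\|^2\le v^2$ surely. Assumption (A3) and the maximal inequality for the exponential supermartingale give
$$
\mathbb P\Big(\max_k\sum_{l\le k}\langle w_l,A_lF_l\rangle\ge x\Big)\le e^{-nx^2/(2Kv^2)}. \tag{4}
$$
Apply this with constant $w,F$ taken from a $1/4$-net of the unit sphere of size at most $9^n$. With $C_0^2=8K\log81$, we get for $a<b$ and $x\ge0$
$$
\mathbb P\Big(\max_{a<k\le b}\Big\|\sum_{a<l\le k}A_l\Big\|\ge(C_0+x)\sqrt{t_b-t_a}\Big)\le e^{-nx^2/(8K)}. \tag{5}
$$

### A.2 One Integrand

**Lemma 1.** *Let $F$ be predictable with $\|F\|_h\le\delta$ surely. For $H\ge1$ and $\varepsilon>0$, each of the following holds with probability at least $1-e^{-nH}$:*
$$
\|\mathcal I(F)\|_*\le C\delta\sqrt H,\qquad V_\varepsilon(\mathcal I(F))\le C\big(\delta^2/\varepsilon+\delta\sqrt H\big).
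$$

*Proof.* Let $X=\mathcal I(F)$. For nonzero $z\in\mathbb Z^n$, let $\sigma_i$ be the first $l\ge0$ with $z^iX_l^i\ge\delta(z^i)^2$. The integrand $w_l^i=z^i\mathbf 1\{l\le\sigma_i\}$ is predictable. If all $\sigma_i\le L$, then $\sum_l\langle w_l,A_lF_l\rangle\ge\delta\|z\|^2$. By (4), this event has probability at most $e^{-n\|z\|^2/(2K)}$. The sum of these probabilities over $\|z\|^2\ge CH$ is at most
$$
e^{-nCH/(4K)}\Big(\sum_{j\in\mathbb Z}e^{-j^2/(4K)}\Big)^n\le e^{-nH}.
$$
The vector with $|z^i|=\lfloor\max_l|X_l^i|/\delta\rfloor$ and suitable signs has all $\sigma_i\le L$. Since $\|X\|_*\le\delta(\|z\|+1)$, the first bound follows.

For the second bound, let $e_0=0$, and let $e_l$ be $e_{l-1}+A_lF_l$ with each coordinate clipped to $[-\varepsilon,\varepsilon]$. Then $U=X-e$ is within $\varepsilon$ of $X$.

Let $\theta(x)=x^2/(2\varepsilon)$ for $|x|\le\varepsilon$ and $\theta(x)=|x|-\varepsilon/2$ otherwise. Put $\chi(x)=\min(x^2/\varepsilon,x)$. The derivative $\theta'$ is bounded by $1$ and is $\varepsilon^{-1}$-Lipschitz. Hence, coordinatewise,
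$$
\theta(e_l)+|U_l-U_{l-1}|=\theta(e_{l-1}+A_lF_l)\le\theta(e_{l-1})+\varepsilon^{-1}e_{l-1}\odot A_lF_l+2\chi(|A_lF_l|).
$$
Summing over $l$ and averaging over coordinates gives
$$
\operatorname{var}(U)\le\sum_l\langle e_{l-1}/\varepsilon,A_lF_l\rangle+2\sum_l\chi(\|A_lF_l\|).
$$
By (4), the first sum is at most $C\delta\sqrt H$, except with probability $e^{-2nH}$.

For the second sum, let $a_l=\alpha_l\|F_l\|$ and $\nu_l=(\|W_l\|-C_0)_+$. Then
$$
\chi(\|A_lF_l\|)\le4C_0^2a_l^2/\varepsilon+4\chi(a_l\nu_l).
$$
By (5), $\mathbb E\nu_l^2\le C$ and $\mathbb E\cosh(x\nu_l)\le e^{Cx^2/n}$. On $[0,\infty)$, the function $e^x-1-x$ is increasing and bounded by $2(\cosh x-1)$. So for deterministic $a,\lambda\ge0$,
$$
\mathbb Ee^{\lambda\chi(a\nu_l)}\le1+C\lambda a^2/\varepsilon+2\big(\mathbb E\cosh(\lambda a\nu_l)-1\big)\le\exp\big(C\lambda a^2/\varepsilon+C\lambda^2a^2/n\big).
$$
The $a_l$ are predictable and $\sum a_l^2\le\delta^2$. Successive conditioning therefore gives
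$$
\mathbb E\exp\Big(\lambda\sum_l\chi(a_l\nu_l)\Big)\le\exp\big(C\lambda\delta^2/\varepsilon+C\lambda^2\delta^2/n\big).
$$
Markov's inequality with $\lambda=n\sqrt H/\delta$ bounds the sum by $C(\delta^2/\varepsilon+\delta\sqrt H)$, except with probability $e^{-2nH}$. ∎

### A.3 Chaining

A *list* is a finite family of random sequences with a deterministic index set. Its *cost* is $n^{-1}$ times the logarithm of its size.

Let $M\ge1$ and $\mathfrak F_0=\{0\}$. For $j\ge1$, let $\mathfrak F_j$ be a list of predictable integrands that contains $0$ and has cost at most $M4^j/j^3$. For a given realization of the weights, an arbitrary integrand $F$ is *covered up to $k$* if there are $F^{(j)}\in\mathfrak F_j$ with
$$
\|F-F^{(j)}\|_{h,k}\le10\,\varepsilon_j\qquad\text{for all }j\ge0 .
$$

**Lemma 2.** *There is $C_1=C_1(K,s)$ such that the following holds with probability at least $1-e^{-sn}$. For every $k$, every $F$ covered up to $k$, every choice of its approximants and every $j\ge0$,*
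$$
\|\mathcal I(F-F^{(j)})\|_{*,k}\le C_1\sqrt{M/(j+1)},\qquad V_{\varepsilon_j^2,k}\big(\mathcal I(F-F^{(j)})\big)\le C_1\sqrt M .
$$

*Proof.* For $q\ge0$ and $(F',F'')\in\mathfrak F_{q+1}\times\mathfrak F_q$, define
$$
E_l=(F_l'-F_l'')\,\mathbf 1\{\|F'-F''\|_{h,l}\le15\varepsilon_q\}.
$$
This integrand is predictable, and $\|E\|_h\le15\varepsilon_q$. Apply Lemma 1 to it with $H_q=CM4^q/(q+1)^3$, for each of the tolerances $\varepsilon_{q+j+1}$, $0\le j\le q$.

At level $q$ there are at most $(q+2)\exp(12nM4^q/(q+1)^3)$ events. Since $4^q/(q+1)^3\ge c(q+1)$, a large $C$ makes the total failure probability at most $e^{-sn}$.

Up to time $k$ we have $F-F^{(j)}=\sum_{q\ge j}(F^{(q+1)}-F^{(q)})$, and each term agrees there with its truncation $E$. Sum the bounds of Lemma 1, using
$$
\sum_{q\ge j}\varepsilon_q\sqrt{H_q}\le C\sqrt{\frac M{j+1}},\qquad\sum_{q\ge j}\varepsilon_{q+j+1}=\varepsilon_j^2,\qquad\sum_{q\ge j}\frac{\varepsilon_q^2}{\varepsilon_{q+j+1}}=4 .
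$$
This gives both inequalities. ∎

## Appendix B. Recursive Nets and a Pathwise Gronwall Inequality

Fix a deterministic map $p:[L]\to\{0,\dots,L-1\}$ with $p(l)<l$. Let $\mu$ be the measure on $\{0,\dots,L\}$ that, for each $l\in[L]$, places mass $h_l$ at $l-1$ and mass $h_l$ at $p(l)$. Its total mass is at most $2$.

### B.1 Encoding a Path

Given paths $X,\bar X$, let $S_i=\{l\le k:|X_l^i-\bar X_l^i|>\varepsilon\}$. We call $\bar X$ an *$(\varepsilon,\gamma)$-sketch of $X$ up to $k$* if
$$
\mu(S_i)\le\gamma\ \text{ for every }i,\qquad\frac1n\sum_i\sum_{l\in S_i}\mu(\{l\})\,|X_l^i-\bar X_l^i|^2\le\gamma .
$$

**Lemma 3.** *Let $\mathfrak F$ be a list of predictable integrands of cost $H$. Let $B\ge1$ and $\varepsilon,\gamma\in(0,1]$. There is a list of adapted paths, of cost at most $H+C_2B\varepsilon^{-1}\log(2/\gamma)$ with $C_2$ universal, that has the following property. For every $k$, it contains a $(3\varepsilon,\gamma)$-sketch up to $k$ of each path $X$ such that*
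$$
\|X\|_{*,k}\le1\quad\text{and}\quad V_{2\varepsilon,k}(X-\mathcal I(F))\le B\ \text{ for some }F\in\mathfrak F .
$$

*Proof.* Choose $U$ attaining the truncated variation, and keep it constant after time $k$. Write $U^i$ as the difference of its positive and negative variations, starting from $U^i_{-1}=0$. Round both variations down to multiples of $\varepsilon$. The result is within $\varepsilon$ of $U^i$. It is a sum of $k_i$ functions $\pm\varepsilon\mathbf 1_{[r,L]}$, and $\sum_ik_i\le nB/\varepsilon$.

Put $\gamma'=\gamma/9$. If $k_i\ge1$, move each jump position $r$ to the smallest index with the same value of $\lfloor k_i\,\mu([0,r))/\gamma'\rfloor$. One move changes the function on a set of measure at most $\gamma'/k_i$. All moves together therefore change it on a set of measure at most $\gamma'$. Call the resulting path $\bar U$.

We count the possible $\bar U$. For a given $k_i\ge1$ there are at most $6k_i/\gamma'$ signed positions, hence at most $(7e/\gamma')^{k_i}$ multisets of jumps. There are at most $2^{n+nB/\varepsilon}$ vectors $(k_i)$. So $\bar U$ belongs to a deterministic list of cost at most $CB\varepsilon^{-1}\log(2/\gamma)$.

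Let $b_i=\lceil\max_{l\le k}|X_l^i|\rceil$. Since $\sum b_i\le2n$, there are at most $2^{3n}$ such vectors. Define $\bar X^i$ by clipping $(\mathcal I(F)+\bar U)^i$ to $[-b_i,b_i]$. For each fixed index of $(F,\bar U,b)$, this is an adapted path.

Clipping does not increase the error up to time $k$, so $|X^i-\bar X^i|\le3\varepsilon$ outside a set of measure $\gamma'$. On that set the error is at most $1+2\max_{l\le k}|X^i_l|$, whose mean square over $i$ is at most $9$. ∎

### B.2 The Gronwall Inequality

For $m\ge1$, let $\mathfrak S_m$ be a list of pairs $(\bar D,\bar G)$ of predictable integrands with $|\bar D_l^i|\le1$, of cost at most $Q4^m/m^3$. For a given realization of the weights, call an arbitrary pair $(D,G)$ *admissible* if $|D_l^i|\le1$, $\|G\|_h\le1$, and for every $m$ some $(\bar D,\bar G)\in\mathfrak S_m$ satisfies
$$
\max_i\sum_lh_l(D_l^i-\bar D_l^i)^2\le\varepsilon_m^2,\qquad\|G-\bar G\|_h\le\varepsilon_m. \tag{6}
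$$

**Proposition 5.** *With probability at least $1-e^{-sn}$, the following holds for all admissible $(D,G)$, all $1$-Lipschitz $f:\mathbb R\to\mathbb R$, all $g\ge0$, all $\Delta\in\mathcal B_R$ and all paths $U^\circ$. The solution of*
$$
X_k=U_k^\circ+\sum_{l\le k}(A_l+\alpha_l\Delta_l)F_l,\qquad F_l=D_l\odot f(X_{p(l)})+g\,G_l, \tag{7}
$$
*satisfies $\|X\|_*\le C\beta$, where $\beta=|f(0)|+g+\operatorname{len}(U^\circ)$.*

*Moreover, for all $\varepsilon,\gamma\in(0,1]$ there is a list of adapted paths of cost at most $C\varepsilon^{-1}\log(2/\gamma)$ that, on the same event, contains an $(\varepsilon,\gamma)$-sketch of every such $X$ with $\beta\le R+1$.*

*Proof.* **Step 1: constructing the nets.** Let $B\ge1$ be a constant to be chosen, and let $\mathfrak F_0=\{0\}$. For $m\ge1$, let $\mathfrak X_m$ be the list given by Lemma 3 for $\mathfrak F_{\lfloor m/2\rfloor}$, $\varepsilon=\varepsilon_m$ and $\gamma=\varepsilon_m^2$.

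Let $\mathfrak L_m$ be an $\varepsilon_m$-net of the $1$-Lipschitz functions with $|f(0)|\le1$, for the supremum norm on $[-\sqrt n,\sqrt n]$. Piecewise linear functions with slopes $\pm1$ give such a net, consisting of $1$-Lipschitz functions on $\mathbb R$, with $\log|\mathfrak L_m|\le C\sqrt n/\varepsilon_m$.

Let $\mathfrak F_m$ consist of $0$ and of the predictable integrands
$$
\bar D_l\odot\bar f(\bar X_{p(l)})+\bar g\,\bar G_l,
$$
where $(\bar D,\bar G)\in\mathfrak S_m$, $\bar f\in\mathfrak L_m$, $\bar X\in\mathfrak X_m$ and $\bar g\in\varepsilon_m\mathbb Z\cap[0,1]$. Then
$$
\operatorname{cost}(\mathfrak F_m)\le\operatorname{cost}(\mathfrak F_{\lfloor m/2\rfloor})+Q4^m/m^3+CBm2^m .
$$
Since $m2^m\le C4^m/m^3$ and $\sum_{j\le m}4^j/j^3\le C4^m/m^3$, the cost is at most $M4^m/m^3$. Here $M=C_3(Q+B)$ with $C_3$ universal. We can therefore fix $B$ so large that
$$
1+C_1\sqrt M\le B .
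$$
From now on we work on the event of Lemma 2, and the argument is deterministic.

**Step 2: bounded solutions are covered.** Let $F$ be as in (7), with $|f(0)|\le1$ and $g\le1$. Suppose that $X=U+\mathcal I(F)$, with $\operatorname{var}_{k-1}(U)\le1$ and $\|X\|_{*,k-1}\le1$. We claim that $F$ is covered up to $k$.

Every integrand is covered up to $0$, so by induction we may assume that $F$ is covered up to $k-1$. Fix $m\ge1$ and put $j=\lfloor m/2\rfloor$. Since $\varepsilon_j^2\le2\varepsilon_m$, Lemma 2 gives
$$
V_{2\varepsilon_m,k-1}\big(X-\mathcal I(F^{(j)})\big)\le1+C_1\sqrt M\le B. \tag{8}
$$
Thus $\mathfrak X_m$ contains a $(3\varepsilon_m,\varepsilon_m^2)$-sketch $\bar X$ of $X$ up to $k-1$.

The vectors $F_1,\dots,F_k$ involve $X$ only up to time $k-1$. We replace their ingredients one at a time and measure the errors in $\|\cdot\|_{h,k}$.

- Replacing $D$ by $\bar D$ costs at most $\varepsilon_m(1+\|X\|_{*,k-1})\le2\varepsilon_m$, because (6) holds in each coordinate.
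- Replacing $f$ by $\bar f$ costs at most $\varepsilon_m$, because $|X_l^i|\le\sqrt n$.
- Replacing $X$ by $\bar X$ costs at most $\sqrt{10}\,\varepsilon_m$.
- Replacing $gG$ by $\bar g\bar G$ costs at most $2\varepsilon_m$.

The total is less than $10\varepsilon_m$. At level $0$ we have $\|F\|_{h,k}\le3$. This proves the claim.

**Step 3: the bound.** Consider any solution of (7). We may assume $\beta>0$, since otherwise $X=0$. Put
$$
x_k=\|X\|_{*,k},\qquad\delta_k=\|F\|_{h,k},\qquad u_k=\beta+R\delta_k,\qquad U_k=U_k^\circ+\sum_{l\le k}\alpha_l\Delta_lF_l .
$$
Then $X=U+\mathcal I(F)$, and $\operatorname{len}_k(U)\le u_k$ by Cauchy–Schwarz.

Fix $k\ge1$ and let $\lambda=x_k+u_k$. Step 2 applies to $X/\lambda$, with $f(\lambda\,\cdot)/\lambda$ and $g/\lambda$ in place of $f$ and $g$. Hence $F/\lambda$ is covered up to $k$.

Choose a constant $J$ with $C_1\sqrt{M/(J+1)}\le1/2$. If $\delta_k>\varepsilon_J\lambda$, then $x_k\le2^J\delta_k$. Otherwise $0$ is a valid approximant of $F/\lambda$ at level $J$. Lemma 2 then gives $x_k\le u_k+\lambda/2$, that is, $x_k\le3u_k$. In both cases $x_k\le C(\beta+\delta_k)$.

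We also have $x_0\le\beta$ and $\delta_k\le\beta+(\sum_{l\le k}h_lx_{l-1}^2)^{1/2}$. Therefore
$$
x_k^2\le C\beta^2+C\sum_{l\le k}h_lx_{l-1}^2 .
$$
The discrete Gronwall inequality gives $x_L^2\le C\beta^2\prod_l(1+Ch_l)\le Ce^C\beta^2$.

**Step 4: sketches.** If $\beta\le R+1$, then $x_L+u_L\le\lambda_*$ for a deterministic constant $\lambda_*\ge1$. So $F/\lambda_*$ is covered up to $L$, and (8) holds for $X/\lambda_*$ up to time $L$.

Let $m$ be the least integer with $3\lambda_*\varepsilon_m\le\varepsilon$. Apply Lemma 3 to $\mathfrak F_{\lfloor m/2\rfloor}$ with parameters $\varepsilon_m$ and $\gamma/\lambda_*^2$, and multiply the resulting paths by $\lambda_*$. Since $\operatorname{cost}(\mathfrak F_{\lfloor m/2\rfloor})\le M2^m$, the total cost is at most $C\varepsilon^{-1}\log(2/\gamma)$. ∎

## Appendix C. Layer Merging

Apply Proposition 5 with the single pair $(D,G)=(1,0)$, and with $f=\phi$, $g=0$ and $U^\circ\equiv y$. Do so once for $p(l)=l-1$ and once for $p=\pi$. Outside an event of probability $e^{-sn}$, all solutions of (1) and (2) with $\|y\|\le R$ and $\Delta\in\mathcal B_R$ satisfy
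$$
\|Y\|_*\le C,\qquad\|\hat Y\|_*\le C. \tag{9}
$$
They also have $(\varepsilon,\gamma)$-sketches in lists of cost $C\varepsilon^{-1}\log(2/\gamma)$.

Define $\psi(x,x')=\int_0^1\phi'(x'+t(x-x'))\,dt$. Then $|\psi|\le1$, the function $\psi$ is $\frac12$-Lipschitz in each argument, and $\phi(x)-\phi(x')=\psi(x,x')(x-x')$.

Let $X,X'$ be any two of the above solutions, and put $D_l=\psi(X_{l-1},X'_{l-1})$. Replacing both paths by $(\varepsilon,\varepsilon^2)$-sketches gives a predictable $\bar D$ with
$$
\sum_lh_l(D_l^i-\bar D_l^i)^2\le\varepsilon^2+4\cdot2\varepsilon^2=9\varepsilon^2\qquad\text{for every }i. \tag{10}
$$
Taking $\varepsilon=\varepsilon_m/3$, all such $D$ satisfy the first condition in (6), with lists of cost $Cm2^m\le C4^m/m^3$.

### C.1 Proof of Proposition 4

The bound on the features is (9). Let $Y,Y'$ correspond to $(y,\Delta)$ and $(y',\Delta')$. Their difference solves (7) with $p(l)=l-1$, $f(x)=x$, $g=0$, $G=0$, $D_l=\psi(Y_{l-1},Y'_{l-1})$ and
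$$
U_k^\circ=y-y'+\sum_{l\le k}\alpha_l(\Delta_l-\Delta_l')\phi(Y'_{l-1}).
$$
By (9), $\operatorname{len}(U^\circ)\le\|y-y'\|+C\sum_l\alpha_l\|\Delta_l-\Delta_l'\|$. The pair $(D,0)$ is admissible by (10), so Proposition 5 gives the result. ∎

### C.2 Proof of Theorem 1

Write $\mathfrak d=\mathfrak d(\mathcal P)$ and $\Lambda=\log(e^4+1/\mathfrak d)$. If $\mathfrak d=0$, all groups are singletons and there is nothing to prove. So assume $0<\mathfrak d\le1$. The difference $Z=Y-\hat Y$ satisfies
$$
Z_k=\sum_{l\le k}(A_l+\alpha_l\Delta_l)\big(D_l\odot Z_{l-1}+\Gamma_l\big), \tag{11}
$$
where $D_l=\psi(Y_{l-1},\hat Y_{l-1})$ and $\Gamma_l=\phi(\hat Y_{l-1})-\phi(\hat Y_{\pi(l)})$. The coefficient $D$ is handled by (10). It remains to approximate $\Gamma$.

**Step 1: the size of $\Gamma$.** The matrix $N_l=\sum_{\pi(l)<j<l}A_j$ is a function of $W_1,\dots,W_{l-1}$. By (5), $\mathbb E\exp(cn\|N_l\|^2/\tau_l)\le e^{Cn}$ whenever $\tau_l>0$. Apply Jensen's inequality with weights $h_l\tau_l/\mathfrak d$, and then Markov's inequality. Together with (5) on the whole interval, this shows that with probability at least $1-e^{-sn}$,
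$$
\sum_lh_l\|N_l\|^2\le C\mathfrak d,\qquad\max_l\|N_l\|\le C. \tag{12}
$$
Let $x_l=\hat Y_{\pi(l)}$ and $\Xi_l=\hat Y_{l-1}-x_l$. By (2),
$$
\Xi_l=N_l\,\phi(x_l)+P_l,\qquad P_l=\sum_{\pi(l)<j<l}\alpha_jv_j,\qquad v_j=\Delta_j\phi(x_j).
$$
By (9), $\sum_j\|v_j\|^2\le C$, so $\|P_l\|^2\le C\tau_l$. Hence $\|\Gamma\|_h\le\|\Xi\|_h\le C\sqrt{\mathfrak d}$.

**Step 2: nets for $\Gamma$.** We claim that for each $\eta>0$, a list of predictable integrands approximates every $\Gamma$ within $C_4\eta$ in $\|\cdot\|_h$, at cost at most
$$
\begin{cases}0&\text{if }\eta\ge\sqrt{\mathfrak d},\\ C\,\mathfrak d\,\Lambda/\eta^2&\text{if }\mathfrak d^2\le\eta<\sqrt{\mathfrak d},\\ C\eta^{-1}\log(2/\eta)&\text{if }\eta<\mathfrak d^2.\end{cases} \tag{13}
$$
In the first case, use the list $\{0\}$. In the third case, replace $\hat Y$ by an $(\eta,\eta^2)$-sketch in the definition of $\Gamma$.

For the second case, consider the deterministic linear map $v\mapsto P$, from the norm $(\sum_j\|v_j\|^2)^{1/2}$ to the norm $\|\cdot\|_h$. Its squared Hilbert–Schmidt norm is $n\sum_lh_l\tau_l=n\mathfrak d$. The image of a ball of radius $C$ therefore has Gaussian width at most $C\sqrt{n\mathfrak d}$.

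Sudakov's inequality [19] states that a subset of a Euclidean space with Gaussian width $w$ has an $\eta$-net of size at most $\exp(Cw^2/\eta^2)$. So a deterministic list of cost $C\mathfrak d/\eta^2$ contains some $\bar P$ with $\|P-\bar P\|_h\le\eta$.

Put $\varepsilon=\eta/\sqrt{\mathfrak d}$, and take an $(\varepsilon,\eta^2)$-sketch $\bar X$ of $\hat Y$. This costs $C\varepsilon^{-1}\log(2/\eta^2)\le C\mathfrak d\Lambda/\eta^2$. Define the predictable integrands
$$
\bar x_l=\bar X_{\pi(l)},\qquad\bar\Xi_l=N_l\,\phi(\bar x_l)+\bar P_l,\qquad\bar\Gamma_l=\phi(\bar x_l+\bar\Xi_l)-\phi(\bar x_l).
$$
Since $\phi'$ is bounded by $1$ and is $1$-Lipschitz, we have coordinatewise
$$
|\Gamma-\bar\Gamma|\le|\Xi-\bar\Xi|+|\Xi|\min(2,|x-\bar x|). \tag{14}
$$
For the first term, split $x-\bar x$ into its entries of size at most $\varepsilon$ and the rest. The definition of a sketch and (12) give
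$$
\|\Xi-\bar\Xi\|_h\le\varepsilon\Big(\sum_lh_l\|N_l\|^2\Big)^{1/2}+\eta\max_l\|N_l\|+\eta\le C\eta .
$$
For the second term, note that for each $i$ the layers with $|x_l^i-\bar x_l^i|>\varepsilon$ have total weight $\sum h_l\le\eta^2$. Also $|\Xi_l^i|\le2\max_j|\hat Y_j^i|$. So the second term in (14) has norm at most $\varepsilon\|\Xi\|_h+4\eta\|\hat Y\|_*\le C\eta$. This proves (13).

**Step 3: conclusion.** Let $g=C_4\sqrt{\mathfrak d}\,\Lambda^2=C_4\,\omega(\mathfrak d)$ and $G=\Gamma/g$, so that $\|G\|_h\le1$. To approximate $G$ within $\varepsilon_m$, use (13) with $\eta=\varepsilon_m\sqrt{\mathfrak d}\,\Lambda^2$.

- In the second case of (13), the cost is at most $C4^m/\Lambda^3$, and $\eta\ge\mathfrak d^2$ implies $m\le C\Lambda$.
- In the third case, $\varepsilon_m<\mathfrak d^{3/2}$. Hence $\eta\ge\varepsilon_m^{4/3}$, and the cost is at most $Cm2^{4m/3}$.

In every case the cost is at most $C4^m/m^3$. Together with (10), this makes all pairs $(D,G)$ admissible for lists $\mathfrak S_m$ with $Q\le C$. Apply Proposition 5 to (11), with $p(l)=l-1$, $f(x)=x$ and $U^\circ=0$. We obtain $\|Z\|_*\le C\omega(\mathfrak d)$, simultaneously for all $\|y\|\le R$ and all $\Delta\in\mathcal B_R$. ∎

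## Appendix D. Width-Uniform Depth Limits

We return to the original normalization and condition on $\xi_n$ throughout.

### D.1 Proof of Theorem 2(i)

**Comparing two depths.** Let $\mathbf M(t)$ be a matrix of independent Brownian motions of variance $t/n$. A finite set $S=\{0=t_0<\dots<t_L\}\subset[0,K]$ defines a network with Gaussian initialization through
$$
\alpha_l^2=t_l-t_{l-1},\qquad\alpha_lW_l=\mathbf M(t_l)-\mathbf M(t_{l-1}).
$$
Denote its landscape by $\Phi^S$. Removing interior points of $S$ is exactly layer merging.

Let $d_H(S,S')\le\rho$, and suppose that $\max S\le t'=\max S'$. Both $S'$ and $S\cup\{t'\}$ are obtained by merging layers of $S\cup S'$. Let $(a,b)$ be a gap of either coarser set. Every point of $S\cup S'$ in this gap lies within $\rho$ of $a$ or of $b$. So all its subintervals except one have total length at most $2\rho$, and the gap contributes at most $2\rho(b-a)$ to the defect. Both defects are therefore at most $2K\rho$.

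The networks for $S$ and $S\cup\{t'\}$ differ by at most one final layer, whose scaling factor is at most $\sqrt\rho$. By (5) and Proposition 4, that layer changes the output by at most $C\sqrt\rho$. Two applications of Theorem 1 now give, with probability at least $1-e^{-n}$,
$$
\sup_{y,u}\|\Phi^S(y,u)-\Phi^{S'}(y,u)\|\le C\omega(\rho).
$$
Let $\bar T(n,L)=\mathbb E[T(n,L)\mid\xi_n]$. Since $\Psi_n$ is bounded and Lipschitz,
$$
|\bar T(n,L)-\bar T(n,L')|\le C\omega(\rho_L+\rho_{L'})+2e^{-n}.
$$
Define $T_n^\infty=\limsup_{L'\to\infty}\bar T(n,L')$. Then
$$
|\bar T(n,L)-T_n^\infty|\le C\omega(\rho_L)+2e^{-n}. \tag{15}
$$

**Concentration.** Regard $T$ as a function of $W=(W_1,\dots,W_L)$, with the norm $\|W\|_F^2=\sum_l\|W_l\|_F^2$. Let $\mathcal E$ be the event of Proposition 4 for radius $R+1$ and $s=1$.

Let $W\in\mathcal E$ and $\|W'-W\|_F\le1$. The network with parameters $(W',\Delta)$ is the network with parameters $(W,\Delta+W'-W)$, and this perturbation lies in $\mathcal B_{R+1}$. Hence
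$$
|T(W')-T(W)|\le C\sum_l\alpha_l\|W_l'-W_l\|\le C\|W'-W\|_F .
$$
For $\|W'-W\|_F>1$, the last bound follows from $|T|\le1$.

So $T$ is $C$-Lipschitz on $\mathcal E$, and it has a $C$-Lipschitz extension $\tilde T$ with values in $[-1,1]$. The Gaussian Poincaré inequality gives $\operatorname{Var}\tilde T\le C/n$, and $\mathbb E|T-\tilde T|^2\le4e^{-n}$. Thus $\|T(n,L)-\bar T(n,L)\|_{L_2}\le Cn^{-1/2}$. Combining this with (15) proves (i). ∎

### D.2 Proof of Theorem 2(ii)

Fix $h>0$. For large $L$, we can partition the layers into at most $K/h+1$ groups with $\alpha_I^2\le2h$. The defect is then at most $Kh$.

Each entry of $\sqrt n\,\alpha_IW_I$ is a weighted sum of iid variables whose largest weight tends to zero, and these sums are uniformly sub-Gaussian. By Lindeberg's theorem and uniform integrability, the $4$-Wasserstein distance of such an entry from $\mathcal N(0,\alpha_I^2)$ is at most some $\kappa_L\to0$, uniformly in $I$ and $n$. Couple all entries optimally and independently with those of a merged Gaussian initialization $W'$, and extend this to a coupling of the unmerged weights.

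Latała's theorem [20] states that a matrix $X$ with independent centered entries satisfies
$$
\mathbb E\|X\|\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big].
$$
It gives $\mathbb E\|\alpha_IW_I-\alpha_IW_I'\|\le C\kappa_L$ for every $n$.

By (5), all merged matrices $\alpha_IW_I$ and $\alpha_IW'_I$ have norm at most $C$, with probability at least $1-e^{-n}$. On this event, induction over the at most $K/h+1$ layers bounds the distance between the two merged landscapes by $C_h\sum_I\|\alpha_IW_I-\alpha_IW_I'\|$. The constant $C_h$ does not depend on $n$ or $L$.

Let $T'$ be the value of the landscape function for $W'$. Applying Theorem 1 to both networks, and using $|T|,|T'|\le1$, we get
$$
\limsup_{\min\{n,L\}\to\infty}\|T(n,L)-T'(n,L)\|_{L_2}\le C\omega(h).
$$
By (i), the same bound holds with $T_n^\infty$ in place of $T'(n,L)$. The quantity $\|T(n,L)-T_n^\infty\|_{L_2}$ does not depend on the coupling, so letting $h\to0$ completes the proof. ∎
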